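# Counting the Equilibria of Infinitely Many LQ Mean Field Games in Hilbert Spaces: An Index Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators for linear-quadratic mean field games (LQ MFGs) are trained on random *rules*, that is, Hilbert–Schmidt variations of a reference game, each labelled by its equilibrium. Existing theory supplies these labels on short horizons or under monotonicity. We ask how many equilibria a sampled rule has on an arbitrary horizon. The answer is a Fredholm index $\kappa$ which no variation of the rules can change. Almost surely, the equilibria form an affine space of dimension $\kappa$ if $\kappa\ge0$, and there are none if $\kappa<0$ and the initial mean is nonzero. Whenever the index is defined, we prove this for compactly controlled games, for games with a bounded generator and no multiplicative noise, and for every game once finitely many idle coordinates are adjoined. Every integer occurs.

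The theory has three parts: (i) invariance of the index and a zero–one law for well-posedness, valid for all reference games; (ii) a transversality theorem showing that time-independent variations remove every degeneracy which the index does not force; and (iii) a winding-number formula for games on a half-line.

## 1. Introduction

Hilbert-space LQ MFGs describe large populations whose members control delayed, spatially distributed or networked states [2, 3]. Firoozi, Kratsios and Yang [1] proposed solving a whole family of such games by learning its *rules-to-equilibrium operator* $\mathfrak R$. They fix a reference game, sample Hilbert–Schmidt variations of three coefficients $(A,B,F_2)$, and fit a neural operator to the resulting equilibria.

This presupposes that a sampled game has exactly one equilibrium. In [1] that is ensured by a short horizon, which depends on the size of the variations. Other well-posedness results in Hilbert spaces use contraction or monotonicity conditions [2, 3, 4].

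One might expect sampling to make such conditions unnecessary. In finite dimensions, unique solvability amounts to the invertibility of a matrix (cf. [5, 6]), and random coefficients avoid the zeros of its determinant. This is in the spirit of the generic regularity theorems of Debreu [7] and Harsanyi [8]; see [9] for MFGs.

In infinite dimensions the expectation fails. Let each agent control the velocities of a sequence $(x_j)_{j\ge1}\in\ell^2$ and pay for the distance from $x_j$ to $\beta\bar x_{j+1}$, where $\bar x$ is the population mean and $\beta>1$. Every finite truncation is uniquely solvable on every horizon. Yet almost every variation of the infinite game has an affine space of equilibria whose dimension is the integer nearest to $T\sqrt{\beta-1}/\pi$. If the target is $\beta\bar x_{j-1}$ instead, the horizon is long and the initial mean is nonzero, then almost every variation has no equilibrium. Both statements hold outside a discrete set of horizons (Example 1).

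**Contributions.** We attach an index to the whole space of rules (Proposition 3.1). Either no rule is well posed or almost every rule is (Theorem 3.2). Our main result says that the index counts the equilibria (Theorem 3.3). When it vanishes, the regularized operator learned in [1] exists without smallness or monotonicity (Corollary 3.4). This covers all games with finitely many controls or a compact semigroup, on every horizon.

The closest precedents we know are in macroeconomics: robust indeterminacy in overlapping-generations models [10] and Onatski's winding-number criterion [11]. There the indeterminacy comes from an infinite time axis. Here the horizon is finite and it comes from the state space.

**Technical Contributions.** The zero–one law combines a compactness estimate for the Riccati equation with classical analytic Fredholm theory [13]. The count needs more. Arbitrary compact perturbations make a Fredholm operator injective or surjective, but variations of the rules are very special, since they are constant in time. Varying $B$ and $F_2$ alone is not enough (Example 2). We instead use the rules to attach an auxiliary system which detects the endpoints of the horizon. It is built from idle coordinates, or from copies of the game "at infinity". The second construction uses Calkin's representation [15] and is motivated by Voiculescu's absorption theorem [16].

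**Organization of Paper.** Section 2 sets up the model and Section 3 states the results. Section 4 proves invariance and genericity. Section 5 proves transversality.

## 2. Preliminaries

Hilbert spaces are real, and evolution equations are understood in the mild sense. We write $vw^*$ for the operator $h\mapsto\langle w,h\rangle v$, and $S_A$ for the semigroup generated by $A$.

### 2.1 Infinite-Dimensional LQ MFGs

We use the model of [1, 2]. Let $H,U,V$ be separable and let $W$ be a $V$-valued Wiener process with trace-class covariance $Q$. Given $g\in C([0,T];H)$, an agent chooses $\mathsf u$ in the space $\mathcal M^2$ of square-integrable progressively measurable $U$-valued processes. Its state and cost are

$$d\mathsf x=(A\mathsf x+B\mathsf u+F_1g)\,dt+(D\mathsf x+E\mathsf u+F_2g+\sigma)\,dW,\qquad \mathsf x(0)=\xi,$$

$$J(\mathsf u)=\mathbb E\int_0^T\big(\|M^{1/2}(\mathsf x-\widehat F_1g)\|^2+\|\mathsf u\|^2\big)dt+\mathbb E\|G^{1/2}(\mathsf x(T)-\widehat F_2g(T))\|^2 .$$

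Here $A$ generates a $C_0$-semigroup, the other operators are bounded, the volatility takes values in $\mathcal L(V,H)$, and $M,G\ge0$. The initial state is square integrable and $\mathcal F_0$-measurable, with mean $\bar\xi$. An *equilibrium* is a control which minimizes $J$ for some $g$ and satisfies $\mathbb E\mathsf x=g$. Put
$$N_1=M(I-\widehat F_1),\qquad N_2=G(I-\widehat F_2).$$

Let $(q_j,v_j)$ be the eigenpairs of $Q$ with $q_j>0$. We represent $\gamma\in\mathcal L(V,H)$ by the sequence $(\sqrt{q_j}\gamma v_j)_j$ in $H_W=\bigoplus_jH$. Thus $D=(D_j)$ with $\sum_j\|D_j\|^2<\infty$, and likewise for $E$ and $F_2$. Operators on $H$ act on $H_W$ componentwise.

We recall two facts from LQ control ([12]; [2, Section 4.2]). First, the Riccati equation

$$-\dot\Pi=A^*\Pi+\Pi A+M+D^*\Pi D-\Lambda^*K^{-1}\Lambda,\qquad\Pi(T)=G,\tag{2.1}$$

with $K=I+E^*\Pi E$ and $\Lambda=B^*\Pi+E^*\Pi D$, has a unique strongly continuous solution $\Pi\ge0$. Second, let $\eta\in L^2(0,T;H_W)$ be deterministic and let $d\mathsf x=(A\mathsf x+B\mathsf u)dt+(D\mathsf x+E\mathsf u+\eta)dW$. Completion of squares shows that the cost with $g=0$ equals

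$$\mathbb E\langle\Pi(0)\mathsf x(0),\mathsf x(0)\rangle+\mathbb E\int_0^T\!\Big(\|K^{1/2}(\mathsf u+K^{-1}\Lambda\mathsf x)\|^2+2\langle\Pi\eta,D\mathsf x+E\mathsf u\rangle+\langle\Pi\eta,\eta\rangle\Big)dt.\tag{2.2}$$

The same holds on $[t,T]$. For $\eta=0$, the attained minimum of the cost from state $h$ at time $t$ is therefore $\langle\Pi(t)h,h\rangle$. Comparison with $\mathsf u=0$ gives:

- **(P1)** $\sup_t\|\Pi(t)\|$ has a bound independent of $B$.
- **(P2)** $\Pi(t)h=0$ if and only if the uncontrolled trajectory from $h$ has zero cost. Hence $\ker\Pi(t)$ does not depend on $B$.

### 2.2 Rules and Their Sampling

Fix a reference game with coefficients $\theta^\dagger=(A^\dagger,B^\dagger,F_2^\dagger)$. A *rule* is a triple $\theta=(A,B,F_2)$ with
$$\theta-\theta^\dagger\in\mathcal H=\mathcal{HS}(H)\oplus\mathcal{HS}(U,H)\oplus\mathcal{HS}(H,\mathcal{HS}(V,H)).$$
All other data stay fixed. The operator $\mathfrak R$ sends a rule to its equilibrium whenever there is exactly one.

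**Assumption 2.1 (Sampling).** The random rule is $\theta^\dagger+\sum_i\sigma_iZ_ie_i$. Here $(e_i)$ is an orthonormal basis of $\mathcal H$, all $\sigma_i>0$, the $Z_i$ are independent and atomless, and the series converges almost surely.

This is the Karhunen–Loève sampling of [1], taken nondegenerate and without a prescribed decay rate. We call a set of rules *generic* if it is open, dense and of probability one.

### 2.3 The Equilibrium Equation

For $u,\tilde u\in L^2(0,T;U)$ and $s\in\mathbb R$, define

$$\begin{aligned}\dot x&=(A+F_1)x+Bu,& x(0)&=s\bar\xi,&\eta&=(D+F_2)x+Eu+s\sigma,\\ \dot{\tilde x}&=A\tilde x+B\tilde u,&\tilde x(0)&=0,&\tilde\eta&=D\tilde x+E\tilde u.\end{aligned}$$

Define a bounded operator $L_\theta$ on $L^2(0,T;U)$ and a vector $b_\theta$ by

$$\langle\tilde u,L_\theta u+sb_\theta\rangle=\int_0^T\big(\langle\tilde u,u\rangle+\langle\tilde x,N_1x\rangle+\langle\tilde\eta,\Pi\eta\rangle\big)dt+\langle\tilde x(T),N_2x(T)\rangle.\tag{2.3}$$

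The corresponding costates solve

$$\begin{aligned}-\dot p&=A^*p+N_1x+D^*\Pi\eta,&p(T)&=N_2x(T),\\-\dot{\tilde p}&=(A+F_1)^*\tilde p+N_1^*\tilde x+(D+F_2)^*\Pi\tilde\eta,&\tilde p(T)&=N_2^*\tilde x(T).\end{aligned}\tag{2.4}$$

By Fubini's theorem,

$$L_\theta u+sb_\theta=u+B^*p+E^*\Pi\eta,\qquad L_\theta^*\tilde u=\tilde u+B^*\tilde p+E^*\Pi\tilde\eta.\tag{2.5}$$

**Lemma 2.2.** The map $\mathsf u\mapsto\mathbb E\mathsf u$ is an affine bijection from the equilibria onto the solutions of $L_\theta u+b_\theta=0$.

*Proof.* See Section 4.1. ∎

We call $\theta$ *well posed* if $L_\theta$ is invertible. Equivalently, the game has exactly one equilibrium after any term $2\mathbb E\int\langle h,\mathsf u\rangle dt$, with $h\in L^2(0,T;U)$, is added to the cost.

## 3. Main Results

**Proposition 3.1 (The Index).** If $L_\theta$ is Fredholm for one rule, then it is Fredholm for every rule, and
$$\kappa=\dim\ker L_\theta-\dim\ker L_\theta^*$$
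does not depend on $\theta$.

If $L_\theta$ is not Fredholm, we call the horizon $T$ *critical*.

**Theorem 3.2 (Zero–One Law).** For every reference game and every horizon, either no rule is well posed or the well-posed rules are generic. The first alternative holds if $T$ is critical or $\kappa\ne0$. If $\kappa>0$, no rule has exactly one equilibrium.

In particular, if the reference game is well posed, so is almost every variation of any size, on the same horizon.

To *adjoin idle directions* means to enlarge $H$ and $U$ by orthogonal summands and extend all operators, $\sigma$ and $\xi$ by zero. This replaces $L_{\theta^\dagger}$ by $L_{\theta^\dagger}\oplus I$, so it preserves the index and the equilibria. Variations of the enlarged game may activate the new coordinates, which then represent unmodelled dynamics.

**Theorem 3.3 (The Index Counts the Equilibria).** Suppose that $T$ is not critical and that one of the following holds.

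- **(a)** $S_{A^\dagger}(t)B^\dagger$ is compact for every $t>0$.
- **(b)** $A^\dagger$ is bounded and $D=E=0$.
- **(c)** The game has at least $2n$ idle state directions and $n$ idle control directions, where $n=\dim\ker L_{\theta^\dagger}^*$.

Then:

1. If $\kappa\ge0$, there is a generic set of rules for which, for every $\xi$, the equilibria form an affine space of dimension exactly $\kappa$. For $\kappa=0$ these rules are well posed.
2. If $\kappa<0$ and $\bar\xi\neq0$, there is a generic set of rules with no equilibrium.

Under (a), no horizon is critical and $\kappa=0$.

The restriction on $\bar\xi$ is needed, because $b_\theta=0$ when $\bar\xi=0$ and $\sigma=0$. We do not know whether (a)–(c) can be dropped. On critical horizons we assert only that no rule is well posed.

**Corollary 3.4 (The Regularized Operator).** In Theorem 3.3, suppose $\kappa=0$. For each $\delta>0$ there is a compact set $\mathcal K$ of rules, of probability at least $1-\delta$, on which $\mathfrak R$ is defined and agrees with a globally Lipschitz map into $\mathcal M^2$.

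Such an extension is the target of the learning theory in [1].

### 3.1 Explanation of Proofs via Supporting Results

Define
$$\widehat L_\theta=L_\theta\quad\text{if }\kappa\ge0,\qquad\qquad\widehat L_\theta(u,s)=L_\theta u+sb_\theta\quad\text{if }\kappa<0.$$
In the first case we set $s=0$ throughout. In the second we assume $\bar\xi\ne0$.

**Theorem 3.5 (Transversality).** Under the hypotheses of Theorem 3.3, there is a rule at which $\widehat L_\theta$ is injective or surjective.

*Proof.* See Section 5. ∎

If $\kappa\ge0$, either conclusion makes $L_\theta$ surjective with a kernel of dimension $\kappa$. If $\kappa<0$, then $\widehat L_\theta$ has index $\kappa+1\le0$, so either conclusion makes it injective, which excludes equilibria. Lemma 4.2 shows that the least kernel dimension is attained on a generic set. Together with Lemma 2.2, this gives both parts of Theorem 3.3.

### 3.2 Computing the Index

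Under (b), equations (2.4)–(2.5) reduce to $\frac d{dt}(x,p)=\mathcal A(x,p)$. The generator and the associated shooting operator are

$$\mathcal A=\begin{pmatrix}A+F_1&-BB^*\\-N_1&-A^*\end{pmatrix},\qquad\Gamma=\begin{pmatrix}-N_2&I\end{pmatrix}e^{T\mathcal A}\begin{pmatrix}0\\I\end{pmatrix}.\tag{3.1}$$

Let $\mathsf S$ be the forward shift on $\ell^2(\mathbb N)$, with Toeplitz symbol $z$.

**Proposition 3.6 (Winding Number).** Under (b), $L_\theta$ is Fredholm if and only if $\Gamma$ is, and their indices agree. Suppose further that $H=U=\ell^2(\mathbb N;\mathbb R^d)$ and that $A^\dagger,B^\dagger,F_1,N_1,N_2$ are Toeplitz with continuous symbols. Obtain $\gamma_T(z)$ by substituting the symbols in (3.1). Then $T$ is critical exactly when $\det\gamma_T$ vanishes somewhere on the unit circle. Otherwise
$$\kappa=-\operatorname{wind}(\det\gamma_T).$$

**Example 1 (Every integer occurs).** Take $H=U=\ell^2(\mathbb N)$, $B^\dagger=M=I$ and $\widehat F_1=\beta\mathsf S^*$ with $\beta>1$. Let $A^\dagger,F_1,G,D,E$ vanish, and put $\omega_k=(k-\frac12)\pi/T$. Then $\gamma_T(z)=\cosh(T\sqrt{1-\beta/z})$. As an entire function of $1/z$, it has simple zeros at $(1+\omega_k^2)/\beta$. Hence, unless some $\omega_k^2=\beta-1$,
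$$\kappa=\#\{k\ge1:\omega_k^2<\beta-1\}.$$
Replacing $\mathsf S^*$ by $\mathsf S$ reverses the sign. For every truncation to finitely many sites, $\Gamma$ is triangular with diagonal entries $\cosh T$, and so is invertible.

**Example 2 (The drift must vary).** Keep these data on $\ell^2\oplus\ell^2$, but choose $\widehat F_1$ so that
$$N_1=(-\omega_1^2+\epsilon\mathsf S^*)\oplus(-\omega_2^2+\epsilon\mathsf S),\qquad0<\epsilon<\omega_2^2-\omega_1^2.$$
When $A=0$, expansion in the functions $\cos\omega_kt$ gives $L_\theta=\bigoplus_k(I+\omega_k^{-2}B^*N_1B)$. At $B=I$, the first two summands have indices $1$ and $-1$, and the others are uniformly invertible. Thus $\kappa=0$. The two nonzero indices survive every variation of $B$ and $F_2$, so no rule with $A=0$ is well posed. By Theorem 3.3, almost every rule is.

## 4. Proofs of Invariance and Genericity

Below, $P_n$ denotes finite-rank orthogonal projections increasing to the identity.

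### 4.1 Proof of Lemma 2.2

Fix $g$. Split $\mathsf u=u+\check{\mathsf u}$ and $\mathsf x=x+\check{\mathsf x}$ into means and centred parts. The cost splits accordingly. The centred pair obeys the dynamics in (2.2), with $\eta=Dx+Eu+F_2g+\sigma$, and the cross term there has zero expectation.

For fixed $u$, the unique optimal centred control is therefore $\check{\mathsf u}=-K^{-1}\Lambda\check{\mathsf x}$. This feedback is indeed centred, and it depends affinely on $\eta$. It remains to minimize the strictly convex functional
$$\int_0^T\big(\|M^{1/2}(x-\widehat F_1g)\|^2+\|u\|^2+\langle\Pi\eta,\eta\rangle\big)dt+\|G^{1/2}(x(T)-\widehat F_2g(T))\|^2.$$
Differentiate in the direction $\tilde u$ and then impose $g=x$. The result is twice (2.3) with $s=1$. ∎

### 4.2 Proof of Proposition 3.1

The essential norm of an operator is $\|Y\|_e=\lim_n\|Y(I-P_n)\|$. By dominated convergence, $\|\int Y(r)dr\|_e\le\int\|Y(r)\|_e\,dr$ for bounded strongly measurable $Y$. Duhamel's formula then shows that $S_A(t)$ and $S_{A+F_1}(t)$ change by compact operators when the rule changes.

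Write (2.1) in integral form using $S_{A^\dagger}$, with the terms containing $A-A^\dagger$ in the integrand. We have $\|D^*YE\|_e\le\sum_j\|D_j\|\|E_j\|\,\|Y\|_e$, and similarly for the other products. Since $A-A^\dagger$ and $B-B^\dagger$ are compact and $\|K^{-1}\|\le1$, subtracting the two equations gives
$$\|\Pi_\theta(t)-\Pi_{\theta^\dagger}(t)\|_e\le C\int_t^T\|\Pi_\theta(r)-\Pi_{\theta^\dagger}(r)\|_e\,dr.$$
By Grönwall's inequality, the difference is compact for every $t$.

By (2.5), $K^{-1}L_\theta-I$ is an integral operator with a bounded strongly measurable kernel $k_\theta(t,r)$. This kernel is built by sums, products and strong integrals from $K^{-1}$, the two semigroups, $B$, $N_1$, $N_2$, their adjoints, and the operators $Y^*\Pi Y'$ with $Y,Y'\in\{D,E,F_2\}$. Hence $k=k_\theta-k_{\theta^\dagger}$ takes compact values.

The kernels $P_nkP_n$ define Hilbert–Schmidt operators, and $\iint\|k-P_nkP_n\|^2\to0$. So $K^{-1}L_\theta$ changes by a compact operator with the rule. Multiplication by $K$ is invertible, and the claim follows. ∎

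### 4.3 Analytic Families of Rules

**Lemma 4.1.** $\Pi_\theta$ (in the uniform operator norm), $L_\theta$ and $b_\theta$ are real analytic in $\theta$.

*Proof.* Consider the integral form of (2.1) in the Banach space of strongly continuous self-adjoint functions. It is analytic in $(\theta,\Pi)$ wherever $K$ is uniformly invertible. Its derivative in $\Pi$ is the identity minus a Volterra operator, hence invertible. The implicit function theorem gives a local analytic solution, which equals $\Pi_\theta$ by Grönwall's inequality. The semigroups are analytic in $A-A^\dagger$ by their Dyson series. Now use (2.3). ∎

Let $Y_\theta$ be an analytic family of Fredholm operators between Hilbert spaces. Fix $\theta_0$, and put $\mathcal N=\ker Y_{\theta_0}$ and $\widetilde{\mathcal N}=\ker Y_{\theta_0}^*$. We use the standard reduction to a matrix. The operator
$$\mathbb G_\theta(u,c)=(Y_\theta u+c,\;P_{\mathcal N}u),\qquad c\in\widetilde{\mathcal N},$$
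is invertible at $\theta_0$, hence nearby. For $\nu\in\mathcal N$ write

$$\mathbb G_\theta^{-1}(0,\nu)=(u_\theta(\nu),\,C_\theta\nu).\tag{4.1}$$

Then $u_\theta$ maps $\ker C_\theta$ isomorphically onto $\ker Y_\theta$. The adjoint construction does the same for $C_\theta^*$ and $Y_\theta^*$. Call a rule *minimal* if it minimizes $\dim\ker Y_\theta$ over all rules.

**Lemma 4.2.** The minimal rules are generic. Near a minimal rule, vectors $u\in\ker Y_\theta$ and $\tilde u\in\ker Y_\theta^*$ extend analytically within these kernels. They satisfy $\langle\tilde u,(\partial Y_\theta)u\rangle=0$ for every directional derivative $\partial$.

*Proof.* If $\theta_0$ is minimal, then $C_\theta=0$ nearby. This gives openness and the extensions. Differentiating $Y_\theta u_\theta=0$ gives the identity.

Along a line through any $\theta_0$, the analytic matrix $C_\theta$ has constant rank on a punctured neighbourhood of $\theta_0$. By connectedness, the kernel dimension is constant on the line outside a discrete set, where it is larger. So a line containing one minimal rule contains only a discrete set of nonminimal ones. Density follows.

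Take $\theta^\dagger$ as origin and let $X$ be the random rule. Choose a ball of minimal rules, of radius $\varrho$, whose centre $a$ lies in the span of $e_1,\dots,e_{n_0}$. For $n\ge n_0$, let $X^{(k)}$ be $X$ with coordinates $k+1,\dots,n$ replaced by those of $a$. Then $X^{(0)}$ is minimal whenever $\|\sum_{i>n}\sigma_iZ_ie_i\|<\varrho$.

The point $X^{(k-1)}$ is independent of $Z_k$, and $X^{(k)}$ lies on the line through it in direction $e_k$. As $Z_k$ is atomless, minimality passes almost surely from $X^{(k-1)}$ to $X^{(k)}$. It therefore reaches $X^{(n)}=X$. Let $n\to\infty$. ∎

### 4.4 Proofs of Theorem 3.2, Corollary 3.4 and Proposition 3.6

*Theorem 3.2.* If one $L_\theta$ is invertible, all are Fredholm of index zero, and the minimal rules are exactly the well-posed ones. Apply Lemma 4.2. If $\kappa>0$, every $L_\theta$ has a nonzero kernel. ∎

*Corollary 3.4.* On the well-posed rules, $u=-L_\theta^{-1}b_\theta$, $\eta$ and $K^{-1}\Lambda$ are analytic in $\theta$. The Itô isometry and Grönwall's inequality, applied to the closed-loop equation for $\check{\mathsf x}$, show that $\mathfrak R$ is locally Lipschitz there. Inner regularity supplies a compact subset $\mathcal K$ of probability at least $1-\delta$. On it $\mathfrak R$ is Lipschitz, and Kirszbraun's theorem extends it. ∎

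*Proposition 3.6.* Given $(u,p_0)$, solve the equations for $x$ and $p$ forward from $(0,p_0)$, and form $(u+B^*p,\;p(T)-N_2x(T))$. The diagonal blocks of this map are the identity plus a Volterra operator, and $e^{-TA^*}$. Both are invertible, and the two Schur complements are $\Gamma$ and $L_\theta$. This proves the first claim.

A product of Toeplitz operators with continuous symbols is, modulo compact operators, Toeplitz with the product symbol. Hence $\Gamma$ is a compact perturbation of the Toeplitz operator with symbol $\gamma_T$. By the Gohberg–Krein theorem [14], that operator is Fredholm exactly when $\det\gamma_T$ has no zero on the circle, and its index is then $-\operatorname{wind}(\det\gamma_T)$. ∎

## 5. Proof of Transversality

From now on, minimality refers to $\widehat L_\theta$. Call the game *degenerate* if $\ker\widehat L_\theta$ and $\ker\widehat L_\theta^*$ are both nonzero at minimal rules. We must exclude degeneracy.

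### 5.1 Two Lemmas

**Lemma 5.1.** Let $h\in C[0,T]$ be nonzero and put $b=\sup\{t:h(t)\ne0\}$. Let $w$ be $C^1$ on $\{0\le\tau\le t\le T\}$. If $\int_\tau^Tw(\tau,t)h(t)\,dt=0$ for all $\tau$, then $w(b,b)=0$.

*Proof.* Differentiation gives $w(\tau,\tau)h(\tau)=\int_\tau^b\partial_\tau w(\tau,t)h(t)\,dt$ for $\tau\le b$. If $w(b,b)\ne0$, Grönwall's inequality makes $h$ vanish on a left neighbourhood of $b$, a contradiction. ∎

**Lemma 5.2.** A degenerate game has a minimal rule with kernel and cokernel vectors whose costates satisfy $p\not\equiv0$ and $\tilde p\not\equiv0$.

*Proof.* If a cokernel vector has $\tilde p\equiv0$, then $\tilde u=-K^{-1}E^*\Pi D\tilde x$ by (2.5). This forces $\tilde x=0$ and $\tilde u=0$. Likewise, a kernel vector with $p\equiv0$ satisfies

$$u=-K^{-1}E^*\Pi\big((D+F_2)x+s\sigma\big),\tag{5.1}$$

so it vanishes if $s=0$. The lemma can therefore fail only if $\kappa<0$ and every minimal rule has a kernel vector with $s=1$ and $p\equiv0$. Suppose so.

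For every rule, (5.1) with $s=1$ and the forward equation determine $(x,u,\eta)$, analytically in $\theta$. By (2.4),

$$N_1x+D^*\Pi\eta\equiv0,\qquad N_2x(T)=0\tag{5.2}$$

on an open set of rules, and hence for all rules.

We need one observation.

$(\ast)$ *If $A_0$ is a generator and $h,w\neq0$, then some bounded finite-rank perturbation $A$ of $A_0$ has $\langle w,S_A(T)h\rangle\ne0$.*

To see this, choose $\phi\in\mathcal D(A_0)$ and $\psi\in\mathcal D(A_0^*)$ with $\langle\psi,\phi\rangle=1$ and $\langle w,\phi\rangle\langle\psi,h\rangle\ne0$. Put $P=\phi\psi^*$ and $A=(I-P)A_0(I-P)+\lambda P$. Then $\langle w,S_A(T)h\rangle$ equals $e^{\lambda T}\langle w,\phi\rangle\langle\psi,h\rangle$ plus a term independent of $\lambda$.

Since $\bar\xi\ne0$, varying $F_2$ changes $F_2\bar\xi$ by any finitely supported $\gamma\in H_W$, and leaves $\Pi$ unchanged. Evaluate (5.2) at $t=0$ and put $u_\gamma=-K^{-1}E^*\Pi\gamma$. We get $D^*\Pi(\gamma+Eu_\gamma)=0$, and by density this holds for all $\gamma\in H_W$. Taking $\gamma=Dh$ gives
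$$0=\langle\Pi(\gamma+Eu_\gamma),\gamma\rangle=\|\Pi^{1/2}(\gamma+Eu_\gamma)\|^2+\|u_\gamma\|^2.$$
Thus $\Pi(0)D_jh=0$ for all $j$, $h$ and $\theta$. By (P2) and Jensen's inequality, $M$ and $G$ annihilate $S_A(T)D_jh$. By $(\ast)$, either $D=0$ or $M=G=0$. In both cases $D^*\Pi\equiv0$.

Now (5.2) gives $N_1x(T)=N_2x(T)=0$ for all rules. Take $B=(I-P_n)B^\dagger$. By (P1) the controls (5.1) stay bounded, so $x(T)$ converges weakly to $S_{A+F_1}(T)\bar\xi$. By $(\ast)$ again, $N_1=N_2=0$.

Then $p\equiv0$ for every $u$, and $L_\theta$ is $K$ plus a Volterra operator. It is invertible, contradicting $\kappa<0$. ∎

### 5.2 Case (a): Compact Control

Take the rule $(A^\dagger,B_n,F_2^\dagger)$ with $B_n=B^\dagger(I-P_n)$. Compactness gives
$$\beta_n^2:=\int_0^T\|S_{A^\dagger}(t)B_n\|^2dt\to0.$$
For $s=0$ we have $\sup_t\|\tilde x\|\le\beta_n\|\tilde u\|$ and $\sup_t\|x\|\le C\beta_n\|u\|$. By (2.3) and (P1), $\|L_\theta-K\|\to0$. Since $K\ge I$, the operator $L_\theta$ is invertible for large $n$. This also proves the last assertion of Theorem 3.3. ∎

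### 5.3 Case (c): Idle Directions

**Proposition 5.3.** Adjoining two idle states and one idle control to a degenerate game strictly lowers the minimal dimension of $\ker\widehat L_\theta^*$.

Before the idle directions are adjoined, this dimension is at most $n$. Nondegeneracy persists when more are adjoined. So at most $n$ applications prove case (c).

*Proof.* Suppose that the dimension does not drop. Take the rule and vectors of Lemma 5.2. Choose $v\in H$ such that neither $\langle v,p\rangle$ nor $\langle v,\tilde p\rangle$ vanishes identically. Their Laplace transforms are nonzero entire functions, so some real $\lambda$ satisfies

$$\int_0^Te^{\lambda t}\langle v,p\rangle\,dt\ne0,\qquad\int_0^Te^{\lambda t}\langle v,\tilde p\rangle\,dt\ne0.\tag{5.3}$$

**Step 1 – Activating the new directions.** Let $\phi_1,\phi_2$ and $e$ be the new unit vectors. Extend $F_2$ by zero and set
$$A\phi_1=\lambda\phi_1+v,\qquad A\phi_2=\mu\phi_2,\qquad Be=\epsilon\phi_1+\phi_2.$$

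The $\phi_2$-coordinate affects neither the cost nor any other coordinate. Hence $\Pi\phi_2=0$, the costates have no $\phi_2$-component, and $\Pi$ and $\widehat L$ do not depend on $\mu$.

At $\epsilon=0$, trajectories starting in the old state space have no $\phi_1$-component. The compression of $\Pi$ to that space is therefore unchanged, and the new $\widehat L$ is the direct sum of the old one and the identity. So this rule is minimal. The same holds for small $\epsilon$ and all $\mu$.

Continue the two vectors in $\epsilon$ by Lemma 4.2. Put $y=\langle\phi_1,p\rangle$ and $\tilde y=\langle\phi_1,\tilde p\rangle$. Equations (2.4)–(2.5) give

$$-\dot y=\langle A\phi_1,p\rangle=\lambda y+\langle v,p\rangle,\qquad y(T)=0,\qquad\langle e,u\rangle=-\epsilon y,\tag{5.4}$$

and the same with tildes. At $\epsilon=0$, the values $y(0)$ and $\tilde y(0)$ are the integrals (5.3). Fix a small $\epsilon>0$ for which $y(0)\tilde y(0)\ne0$.

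**Step 2 – Varying $F_2$ removes the noise.** Vary $F_2$ in the direction $\gamma\phi_2^*$, with $\gamma\in H_W$ finitely supported. Put $h=\langle\Pi\tilde\eta,\gamma\rangle$. This function is independent of $\mu$, and it is continuous because (2.5) makes $\tilde u$ continuous. By Lemma 4.2 and (2.3),
$$0=\int_0^Th(t)\langle\phi_2,x(t)\rangle\,dt=-\epsilon\int_0^Te^{\mu\tau}\int_\tau^Ty(t-\tau)h(t)\,dt\,d\tau$$
for every $\mu$. Hence the inner integral vanishes for all $\tau$. Since $y(0)\ne0$, Lemma 5.1 gives $h\equiv0$. Thus $\Pi\tilde\eta\equiv0$.

**Step 3 – Varying $B$ leaves a boundary term.** Differentiate (2.3) in a direction $\Delta B$. Lemma 4.2 and (2.4) give
$$0=\int_0^T\big(\langle\tilde p,\Delta B\,u\rangle+\langle p,\Delta B\,\tilde u\rangle+\langle\tilde\eta,(\partial\Pi)\eta\rangle\big)dt.$$
By Step 2 and (P2), the function $\tilde\eta$ is annihilated by the Riccati solution for every choice of $B$. So the last term vanishes. Take $\Delta B=(A\phi_1)e^*$ and use (5.4):
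$$0=\epsilon\int_0^T(\dot{\tilde y}y+\dot y\tilde y)\,dt=-\epsilon\,y(0)\tilde y(0).$$
This contradicts Step 1. ∎

### 5.4 Case (b): Copies of the Game at Infinity

By case (a), we may assume that $B^\dagger$ is not compact. Suppose the game is degenerate, and let $\mathcal G$ be the game at the rule of Lemma 5.2.

Put $\widehat\Gamma(p_0,s)=\begin{pmatrix}-N_2&I\end{pmatrix}e^{T\mathcal A}(s\bar\xi,p_0)$, omitting $s$ if $\kappa\ge0$. Its kernel parametrizes the pairs $(x,p)$ arising from $\ker\widehat L$. By Proposition 3.6, it has the same index as $\widehat L$.

Let $(\tilde x,\tilde p)$ evolve under
$$\widetilde{\mathcal A}=\begin{pmatrix}A&-BB^*\\-N_1^*&-(A+F_1)^*\end{pmatrix}.$$
The pairing $\langle p,\tilde x\rangle-\langle x,\tilde p\rangle$ is constant in time. Therefore $w\in\ker\widehat\Gamma^*$ exactly when the solution ending at $(w,N_2^*w)$ has $\tilde x(0)=0$ and, if $\kappa<0$, also $\langle\bar\xi,\tilde p(0)\rangle=0$. For such a $w\ne0$ we have $\tilde p\not\equiv0$.

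Fix a kernel vector with $p\not\equiv0$ and a nonzero cokernel vector. Choose $v\in H$ so that
$$f=\langle v,p\rangle,\qquad\tilde f=\langle v,\tilde p\rangle$$
are both nonzero. They are real analytic, so $f\tilde f$ has only finitely many zeros in $[0,T]$.

**Step 1 – Passing to bounded variations.** Apply the reduction (4.1) to $\widehat\Gamma$. Choose $\delta>0$ so that changing $A$ and $B$ by less than $\delta$ in operator norm changes $\widehat\Gamma$ by at most $1/(2\|\mathbb G^{-1}\|)$. The choice depends only on $T$ and on bounds for the data and for $\|\mathbb G^{-1}\|$.

Call a game *rigid* if the matrix $C$ vanishes for all finite-rank changes of $A$ and $B$ of norm less than $\delta$. Minimality makes $\mathcal G$ rigid.

For a rigid game, $C$ vanishes for all *bounded* changes of norm less than $\delta$. Indeed, the finite-rank compressions of such a change form a bounded net which converges strongly, together with its adjoints. The exponential and Neumann series defining $C$ converge uniformly, so $C$ passes to the limit. This argument does not use separability.

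**Step 2 – Adjoining copies at infinity.** Fix a free ultrafilter on $\mathbb N$. The Hilbert ultrapower of $H$ splits as $H\oplus H_\infty$, where $H_\infty$ consists of the classes of sequences with weak limit zero along the ultrafilter. The same holds for $U$. A bounded operator $Y$ induces $Y\oplus Y_\infty$. This respects products, adjoints and norm limits, and $Y_\infty=0$ exactly when $Y$ is compact.

The operators $A_\infty,B_\infty,\dots$ define a system $\mathcal G_\infty$ of the form (3.1), with $B_\infty\ne0$. The ultrapower of $\mathbb G$ is $\mathbb G\oplus\Gamma_\infty$. So $\Gamma_\infty$ is invertible and $\|\Gamma_\infty^{-1}\|\le\|\mathbb G^{-1}\|$.

We claim that $\mathcal G_m=\mathcal G\oplus(\mathcal G_\infty\otimes\mathbb R^m)$ is rigid for every $m$, with the same $\delta$. A finite-rank operator on an ultrapower, of norm less than $\delta$, is represented by a sequence of finite-rank operators of norm less than $\delta$. This holds because its norm is a continuous function of finitely many inner products. The matrix $C$ is then the limit of the corresponding matrices, so ultrapowers preserve rigidity.

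The ultrapower of $\mathcal G_m$ contains $\mathcal G_{m+1}$ as a direct summand. Extending variations by zero shows that this summand is rigid. The claim follows by induction.

**Step 3 – An orthogonality relation.** Consider any bounded variation of $\mathcal G_m$ of norm less than $\delta$, together with kernel and cokernel vectors. For a control direction $e$, put $B'=B+\varsigma(Be)e^*$ with $\varsigma$ small. By Step 1, the kernel vector continues to a solution $(x',p')$ for $B'$.

The pairing of $(x',p')$ with $(\tilde x,\tilde p)$ vanishes at $0$ and at $T$. Its time derivative is $(2\varsigma+\varsigma^2\|e\|^2)\langle Be,p'\rangle\langle Be,\tilde p\rangle$. Integrating, dividing by $\varsigma$ and letting $\varsigma\to0$ gives

$$\int_0^T\langle Be,p\rangle\langle Be,\tilde p\rangle\,dt=0.\tag{5.5}$$

**Step 4 – Rotating the copies.** Let $\Omega$ be a skew-symmetric $m\times m$ matrix with $\|\Omega\|<\delta/2$. For $\psi\in H_\infty$ and $\alpha\in\mathbb R^m$, add
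$$I\otimes\Omega+\epsilon\,v(\psi\otimes\alpha)^*$$
to the drift $A$ of $\mathcal G_m$. Our kernel and cokernel vectors continue analytically in $\epsilon$. At $\epsilon=0$ they are the original ones.

The component of $(x,p)$ in the copies is $\epsilon z+O(\epsilon^2)$, where
$$\dot z=(\mathcal A_\infty\otimes I+I\otimes\Omega)z-f(t)\,(0,\psi)\otimes\alpha$$
with the homogeneous boundary conditions of $\mathcal G_\infty$. Since $e^{t\Omega}$ preserves those conditions,
$$z(t)=\int_0^TZ(t,r)\otimes e^{(t-r)\Omega}\alpha\;f(r)\,dr.$$
Here $Z(\cdot,r)$ solves the boundary problem of $\mathcal G_\infty$ with a jump $-\psi$ in the costate at time $r$. It is bounded, and for $t<r$,
$$Z(t,r)=e^{t\mathcal A_\infty}\Big(0,\;\Gamma_\infty^{-1}\begin{pmatrix}-N_{2,\infty}&I\end{pmatrix}e^{(T-r)\mathcal A_\infty}(0,\psi)\Big).$$

Choose $e'\in U_\infty$ with $\zeta=B_\infty e'\ne0$, and put $\rho(t,r)=\langle(0,\zeta),Z(t,r)\rangle$. This function extends smoothly from $\{t<r\}$ to its closure, and $\rho(0,T)=\langle\zeta,\Gamma_\infty^{-1}\psi\rangle$.

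The adjoint system gives a kernel $\tilde\rho$ in the same way, with $\tilde\rho(0,T)=\langle\zeta,\widetilde\Gamma_\infty^{-1}\psi\rangle$. Its forward shooting operator $\widetilde\Gamma_\infty$ is invertible because its backward shooting operator is $\Gamma_\infty^*$. Choose $\psi$ outside two hyperplanes so that

$$\rho(0,T)\,\tilde\rho(0,T)\ne0.\tag{5.6}$$

Apply (5.5) with $e=e'\otimes\alpha'$, where $\alpha'\in\mathbb R^m$. The coefficient of $\epsilon^2$ is

$$\int_0^T\Big(\int_0^Tk(t-r)\rho(t,r)f(r)\,dr\Big)\Big(\int_0^Tk(t-r)\tilde\rho(t,r)\tilde f(r)\,dr\Big)dt=0,\tag{5.7}$$

with $k(\tau)=\langle\alpha',e^{\tau\Omega}\alpha\rangle$.

**Step 5 – Localizing in time.** As $m,\Omega,\alpha,\alpha'$ vary, $k$ ranges over all real trigonometric sums with frequencies below $\delta/2$. Differentiating in the frequency at zero shows that their uniform closure on $[-T,T]$ contains all polynomials. So (5.7) holds for every continuous $k$.

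Let $k$ run through an approximate identity at $-\tau$, with $0<\tau<T$. Bounded convergence gives
$$\int_\tau^T(\rho\tilde\rho)(r-\tau,r)\,(f\tilde f)(r)\,dr=0.$$
Lemma 5.1 applies with $h=f\tilde f$ and $b=T$. It yields $\rho(0,T)\tilde\rho(0,T)=0$, contradicting (5.6). This completes the proofs of Theorems 3.5 and 3.3. ∎

## References

1. D. Firoozi, A. Kratsios, X. Yang, Simultaneously solving infinitely many LQ mean field games in Hilbert spaces: the power of neural operators, arXiv:2510.20017 (2025).
2. H. Liu, D. Firoozi, Hilbert space-valued LQ mean field games: an infinite-dimensional analysis, *SIAM J. Control Optim.* 63 (2025) 3297–3327.
3. S. Federico, F. Gozzi, D. Ghilli, Linear-quadratic mean field games in Hilbert spaces, arXiv:2402.14935 (2024).
4. H. Liu, D. Firoozi, Infinite-dimensional LQ mean field games with common noise: small and arbitrary finite time horizons, arXiv:2601.13493 (2026).
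5. A. Bensoussan, K. C. J. Sung, S. C. P. Yam, S. P. Yung, Linear-quadratic mean field games, *J. Optim. Theory Appl.* 169 (2016).
6. M. Huang, M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, *IEEE Trans. Automat. Control* 65 (2020).
7. G. Debreu, Economies with a finite set of equilibria, *Econometrica* 38 (1970).
8. J. C. Harsanyi, Oddness of the number of equilibrium points: a new proof, *Internat. J. Game Theory* 2 (1973).
9. A. Bressan, K. T. Nguyen, Generic properties of first-order mean field games, *Dyn. Games Appl.* 13 (2023).
10. T. J. Kehoe, D. K. Levine, Comparative statics and perfect foresight in infinite horizon economies, *Econometrica* 53 (1985).
11. A. Onatski, Winding number criterion for existence and uniqueness of equilibrium in linear rational expectations models, *J. Econom. Dynam. Control* 30 (2006).
12. A. Ichikawa, Dynamic programming approach to stochastic evolution equations, *SIAM J. Control Optim.* 17 (1979) 152–174.
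13. I. Gohberg, S. Goldberg, M. A. Kaashoek, *Classes of Linear Operators, Vol. I*, Birkhäuser, 1990.
14. A. Böttcher, B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, 2006.
15. J. W. Calkin, Two-sided ideals and congruences in the ring of bounded operators in Hilbert space, *Ann. of Math.* 42 (1941).
16. D. Voiculescu, A non-commutative Weyl–von Neumann theorem, *Rev. Roumaine Math. Pures Appl.* 21 (1976).
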